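\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\epsilon}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{How the Outcome Link Determines the Minimax Rate of Treatment Effect Estimation in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the average treatment effect when the number of confounders $d$ may be proportional to the sample size $n$ and only the outcome regression is modeled. Yadlowsky (2022) proved that G-computation is $\sqrt n$-consistent in this regime if the outcome model is linear. We treat generalized linear outcome models, with an unknown sub-Gaussian covariate distribution, no sparsity, and no propensity model. For $d$ up to a small constant multiple of $n$, we bound the minimax risk from above and below in terms of how well the inverse link can be approximated by functions of bandwidth of order $\sqrt{n\log n/d}$. When $d/n$ tends to a small positive limit, the rate is $1/\log n$ for the Laplace link, $\exp\{-\Theta(\sqrt{\log n})\}$ for the logit, and $n^{-1/2}$ for the probit.

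The $\sqrt n$ rate extends from the linear model to exactly those inverse links that are entire functions of Gaussian growth. For these links, a bias-corrected G-computation estimator is asymptotically normal, and its scaled variance exceeds the classical value by $O(d/n)$. For the logit, the largest dimension that permits the $\sqrt n$ rate is of order $n/\log n$.
\end{abstract}

\section{Introduction}
We consider estimating the average treatment effect (ATE), $\theta=\E[Y(1)-Y(0)]$, from $n$ independent copies of $O=(X,W,Y)$. Here $W\in\{0,1\}$ is the treatment, $Y=Y(W)$ is the outcome, and $X\in\R^d$ contains all confounders. We model only the outcome regression,
\begin{equation}\label{eq:model}
\E[Y\mid X,W=w]=\mu(\beta_w^\top X),\qquad w=0,1,
\end{equation}
with a known inverse link $\mu$. Thus $\theta=\theta_1-\theta_0$, where $\theta_w=\E[\mu(\beta_w^\top X)]$. Our main interest is in dense coefficients and $d/n\to\kappa>0$, so that the regression function cannot be estimated consistently.

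Theorem~1 of Yadlowsky \cite{Y} shows that, for $\mu(t)=t$, G-computation is nevertheless $\sqrt n$-consistent. Its proof uses neither the propensity model nor knowledge of the covariate distribution. The same paper asks whether the result extends to other links, and explores the logistic case by simulation.

We answer this question for small $\kappa$, and we also find the rates that replace $n^{-1/2}$ when it fails. The relevant scale is
\[
L=\sqrt{n\log n/d}.
\]
Roughly, the contribution to $\theta$ of the frequencies of $\mu$ below $L$ can be estimated, and that of the higher frequencies cannot. Table~\ref{tab} lists some consequences. In particular, the logit and probit models have very different minimax rates.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Link & Minimax root mean squared error\\
\midrule
Identity \cite{Y} & $\asymp n^{-1/2}$\\
Probit; any entire $\mu$ of Gaussian growth & $\asymp n^{-1/2}$\\
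Logit, Cauchy & $\exp\{-\Theta(\sqrt{\log n})\}$\\
Laplace & $\asymp 1/\log n$\\
Any $\mu$ of H\"older smoothness $s>1$ & $O((\log n)^{-s/2})$\\
\bottomrule
\end{tabular}
\caption{Rates under Assumption~\ref{ass} when $d/n$ tends to a small positive constant.}
\label{tab}
\end{table}

Section~\ref{sec:prelim} defines the model and the estimator. Section~\ref{sec:glm} states the main results, and Section~\ref{sec:logit} applies them to binary outcomes. Proofs are in Section~\ref{sec:proofs}.

\subsection{Related Work}
Work on treatment effects with $d\asymp n$ since \cite{Y} has largely relied on Gaussian covariates. Jiang, Mukherjee, Sen and Sur \cite{JMSS} prove a central limit theorem for the cross-fit augmented IPW estimator. Celentano and Wainwright \cite{CW} obtain consistency with $d>n$. Both papers use linear outcome models. The closest result for nonlinear links is that of Chen, Liu and Mukherjee \cite{CLM}. Their moment estimators are $\sqrt n$-consistent for a broad class of links when the covariates are Gaussian, or are linear images of independent coordinates with further conditions on the coefficients. Most of their results also need a known covariance. Our upper bounds need none of this structure. Our lower bounds show that, without such structure, the $\sqrt n$ rate fails for the logit.

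For general designs, the jackknife extends the range of valid inference to larger, but sublinear, powers of $n$ \cite{CJM,Lin}. Our estimator belongs to the family of higher-order U-statistic corrections around a pilot, introduced by Robins, Li, Tchetgen Tchetgen and van der Vaart \cite{RLTV}. See also \cite{KV} for chain-shaped statistics, \cite{HODD} for star-shaped ones, and \cite{ZLZ} for nonlinear treatment models. Chang and Kuchibhotla \cite{CK} use corrections of order $\log n$, as we do, and reach $d\log^2n=o(n)$ for linear projection parameters under weak moment conditions. For a general $s$-smooth functional of a Gaussian mean, the minimax rate $n^{-1/2}+(d/n)^{s/2}$ does not vanish when $d\asymp n$ \cite{KZ}. The ATE is easier because it averages a function of one linear index.

The link between approximation theory and functional estimation goes back to \cite{LNS,CL}, and the bandwidth $\sqrt{\log n}$ is familiar from Gaussian deconvolution \cite{Fan}. The result closest in form to ours is due to Yan, Li and Liu \cite{YLL}. They show that polynomial approximation governs the estimation of $d^{-1}\sum_jf(\beta_j)$ in linear regression with a rotationally invariant Gaussian design. Their method corrects an approximately Gaussian, unbiased coefficient estimate, and no such estimate is available in our model. Stefanski \cite{St} showed that unbiased estimation of a function of a normal mean requires an entire function, a fact used in \cite{Y}. Theorem~\ref{thm:rootn} is a minimax counterpart that applies to all estimators.

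Our proofs borrow tree expansions of implicit equations \cite{Bu}, extraction of multilinear terms by random weights as in formulas for the permanent \cite{Gl}, and distributions that are Gaussian except in one hidden direction \cite{DKS}.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable or of its norm, and $\|\cdot\|_\infty$ for the supremum over $\R$. Throughout,
\[
\eps=\sqrt{d/n},\qquad \log^2n\le d\le n,
\]
and $n$ is sufficiently large. Positive constants $c,C,\kappa_0$ depend only on $\mu$ and on the quantities $K$ and $\psi$ below.

\subsection{Model}
\begin{assumption}\label{ass}
Fix $K\ge4$. The inverse link is continuously differentiable, with $0<\mu'\le K$. The law of $O$ belongs to the class $\mathcal P_d$ of laws that satisfy \eqref{eq:model} and, for $w=0,1$, all unit vectors $e$ and all $q\ge1$,
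\begin{gather*}
\|\beta_w\|\le K,\qquad \E[\ind{W=w}XX^\top]\succeq I/K,\\
\|e^\top X\|_q\le K\sqrt q,\qquad \|Y-\mu(\beta_W^\top X)\|_q\le K\sqrt q.
\end{gather*}
\end{assumption}
This assumption is in force throughout. It allows an intercept, dependent or discrete covariates, and heteroskedastic noise. The minimax risk is
\[
\cR(n,d)=\inf_{\hat\theta}\sup_{P\in\mathcal P_d}\|\hat\theta-\theta\|_2 .
\]

\subsection{Smoothness of the link}\label{sec:smooth}
A function has \emph{bandwidth} $\omega$ if it is entire of exponential type at most $\omega$. Let
\[
\cA_\omega(f)=\inf\{\|f-g\|_\infty: g\text{ has bandwidth }\omega\}.
\]
Call $\psi$ \emph{regular} if there are $s\in(1,2)$ and $\gamma\in(0,2)$ such that, for large $\omega$, the function $\psi(\omega)-s\log\omega$ is nondecreasing and $\psi(\omega)/\omega^\gamma$ is nonincreasing. Examples are $a\log\omega$ with $a>1$, and $a\omega^{a'}$ with $a>0$ and $0<a'<2$. We split $\mu$ into scales $\mu_0,\dots,\mu_p$ in one of two ways.

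\emph{Case A: $\cA_\omega(\mu)=O(e^{-\psi(\omega)})$ for a regular $\psi$.} Choose $g_\omega$ of bandwidth $\omega$, real on $\R$, with $\|\mu-g_\omega\|_\infty\le Ce^{-\psi(\omega)}$. Put
\[
\omega_j=2^j/\eps,\qquad \mu_0=g_{\omega_0},\qquad \mu_j=g_{\omega_j}-g_{\omega_{j-1}}\quad(j\ge1).
\]
Let $p$ be the largest integer with $4^p\le c_1\log n$, where the small constant $c_1$ is fixed in Section~\ref{sec:upper}. With $b=(s-1)/2$, define the quotas
\begin{equation}\label{eq:quota}
Q_j=\Big\lceil \frac sb\big(2^{\gamma(p-j)}+2^{-bj}4^{p-j}\big)\Big\rceil\quad(1\le j\le p),
\qquad\text{so that}\qquad \sum_{j=1}^pQ_j4^j\le C4^p .
\end{equation}

\emph{Case B: $\mu$ has Gaussian growth,} meaning that it extends to an entire function with $|\mu(z)|\le Ce^{C|z|^2}$. Here we put $p=0$, $\mu_0=\mu$ and $b=1$.

\subsection{Bias-corrected G-computation}
We describe $\hat\theta_1$. Replacing $W$ by $1-W$ gives $\hat\theta_0$, and $\hat\theta=\hat\theta_1-\hat\theta_0$.

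Split the sample into three equal folds, up to rounding. On the first, let $\tilde\beta$ minimize $\sum_iW_i\{\Psi(\beta^\top X_i)-Y_i\beta^\top X_i\}$ over $\|\beta\|\le K$, where $\Psi'=\mu$. On the second, let $\tilde H$ be the average of $W\mu'(\tilde\beta^\top X)XX^\top$. If $\tilde H$ is singular, set $\hat\theta_1=0$. Otherwise put
\[
\tilde t=\tilde\beta^\top X,\qquad Z=\tilde H^{-1/2}X,\qquad \delta=\tilde H^{1/2}(\beta_1-\tilde\beta).
\]
The unknown vector $\delta$ satisfies
\begin{equation}\label{eq:fixed}
\delta=\delta+\E[WZ\{Y-\mu(\tilde t+\delta^\top Z)\}],\qquad \theta_1=\E[\mu(\tilde t+\delta^\top Z)].
\end{equation}
Expanding in powers of $\delta$ and substituting the first equation into itself gives a series indexed by trees. We estimate a selection of its terms.

A \emph{tree} $T$ is a finite rooted tree with ordered children in which each vertex $v$ has a scale $j(v)\in\{0,\dots,p\}$. Write $|T|$ for its number of vertices. A vertex $v$ of scale $j$ with $r$ children carries a symmetric tensor $G_v(O)$. At the root this is $\mu_j^{(r)}(\tilde t)Z^{\otimes r}/r!$. At any other vertex it is
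\[
G_{j,r}(O)=W\Big\{Y\ind{j=r=0}-\frac{\mu_j^{(r)}(\tilde t)}{r!}\Big\}Z^{\otimes(r+1)}+\ind{j=0,r=1}\,I .
\]
Each tensor has one index for each incident edge, so contracting along the edges gives a number.

Let $J=\lfloor(\log n)/40\rfloor$. From the third fold form $M=2J$ disjoint blocks $I_1,\dots,I_M$ of size $m=\lfloor n/(3M)\rfloor$, and let $N=Mm$. Assign distinct blocks to the vertices of $T$, average each $G_v$ over its block, and contract. Let $U_T$ be the average of the result over all such assignments. With $\cT$ the set of trees that have at most $Q_j$ vertices of scale $j$ for every $j\ge1$, the estimator is
\begin{equation}\label{eq:est}
\hat\theta_1=\sum_{T\in\cT,\ |T|\le J}U_T .
\end{equation}
The one-vertex trees give ordinary G-computation with the link $\mu_0+\dots+\mu_p$. The other trees correct its bias.

\section{Generalized linear outcome model}\label{sec:glm}
\subsection{Minimax rates}
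Our main result bounds the risk on both sides by approximation errors at a bandwidth of order $L$. The lower bound uses the windowed link $\mu^\tau(t)=e^{-t^2/(2\tau^2)}\mu(t)$.

\begin{theorem}\label{thm:main}
\textup{(a)} Suppose that $\cA_\omega(\mu)=O(e^{-\psi(\omega)})$ for a regular $\psi$. There is $\kappa_0>0$ such that, for $d\le\kappa_0n$, the estimator $\hat\theta$ truncated to $[-2K^3,2K^3]$ satisfies
\[
\sup_{P\in\mathcal P_d}\|\hat\theta-\theta\|_2\le C\big\{n^{-1/2}+e^{-\psi(cL)}\big\}.
\]
\textup{(b)} For every $\mu$ as in Assumption~\ref{ass} and every $0<\tau\le c\sqrt{d/n}$,
\[
\cR(n,d)\ge c\Big\{n^{-1/2}+\frac dn\,\cA_{5\sqrt{\log n}/\tau}(\mu^\tau)\Big\}.
\]
This bound already holds over laws with propensity score in $[2/5,2/3]$ and standard Gaussian noise. If $0<\mu<1$, it also holds with binary outcomes in place of Gaussian noise.
\end{theorem}
\noindent The two parts are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

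For the largest allowed $\tau$, the bandwidth in (b) is a constant multiple of $L$. In the proportional regime, the rate therefore measures the smoothness of the link. For a noninteger $a>1$, say that $f$ is $C^a$ if $f^{(\lfloor a\rfloor)}$ is H\"older continuous with exponent $a-\lfloor a\rfloor$.

\begin{corollary}\label{cor:holder}
Let $a>1$ be a noninteger. If $\mu$ is $C^a$ on $\R$, then $\cR(n,\lfloor\kappa n\rfloor)=O((\log n)^{-a/2})$ for all small $\kappa>0$. Conversely, if this rate holds for some $\kappa\in(0,1)$, then $\mu$ is $C^a$ on every bounded interval.
\end{corollary}
\noindent Section~\ref{sec:cor} contains the proof.

\subsection{The parametric rate}
The next theorem identifies the links to which the $\sqrt n$ rate of \cite[Theorem~1]{Y} extends. Let $H_w=\E[\ind{W=w}\mu'(\beta_w^\top X)XX^\top]$. In fixed dimension, G-computation has influence function $\varphi=\varphi_1-\varphi_0$, where
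\[
\varphi_w(O)=\mu(\beta_w^\top X)-\theta_w+\ind{W=w}\{Y-\mu(\beta_w^\top X)\}\,X^\top H_w^{-1}\E[\mu'(\beta_w^\top X)X].
\]

\begin{theorem}\label{thm:rootn}
The following are equivalent:
\begin{enumerate}
\item[(i)] $\mu$ has Gaussian growth;
\item[(ii)] $\cR(n,\lfloor\kappa n\rfloor)=O(n^{-1/2})$ for some $\kappa\in(0,1)$;
\item[(iii)] $\cR(n,\lfloor\kappa n\rfloor)=O(n^{-a})$ for some $\kappa\in(0,1)$ and some $a>0$.
\end{enumerate}
Under \textup{(i)}, there is $\kappa_0>0$ such that the following holds for $d\le\kappa_0n$ and $P\in\mathcal P_d$. The first two folds lie in a set $\mathcal G_n$ with probability at least $1-C/n$. Conditionally on any value of these folds in $\mathcal G_n$,
\[
|\E\hat\theta-\theta|\le\frac Cn,\qquad
\E\varphi^2-\frac Cn\le\sigma_n^2:=N\var(\hat\theta)\le\E\varphi^2+C\frac dn,
\]
and the L\'evy distance between the law of $\sqrt N(\hat\theta-\theta)$ and $\mathsf N(0,\sigma_n^2)$ tends to zero uniformly.
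\end{theorem}
\noindent We prove this in Section~\ref{sec:rootn}.

The identity and probit links satisfy (i). The logit and Cauchy links do not, because they have complex singularities. The complementary log-log link is entire but grows too fast.

The proof applies to any third fold whose size is proportional to $n$, which gives confidence intervals. Split that fold into a fixed number of equal parts, at least two, and compute $\hat\theta$ on each with the same pilot. The estimates are conditionally i.i.d.\ and asymptotically normal. Hence Student's interval has asymptotically exact coverage when $\E\varphi^2$ is bounded away from zero. The constant $\kappa_0$ then also depends on the number of parts.

\section{Logistic and other binary outcome models}\label{sec:logit}
For binary outcomes, $\mu$ is the distribution function of a latent error. The minimax rate can often be read from the characteristic function of that error.

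\begin{corollary}\label{cor:cf}
Let $\mu$ be the distribution function of a symmetric law with positive characteristic function $e^{-\psi(|\xi|)}$, where $\psi$ is regular. For $d\le\kappa_0n$,
\[
c\Big\{n^{-1/2}+\frac dn\,e^{-\psi(CL)}\Big\}\le\cR(n,d)\le C\big\{n^{-1/2}+e^{-\psi(cL)}\big\}.
\]
The same bounds hold if $Y$ is restricted to be binary.
\end{corollary}
\noindent The proof is given in Section~\ref{sec:cor}.

The Laplace law has characteristic function $(1+\xi^2)^{-1}$, which gives the rate $1/\log n$ when $d/n\to\kappa\in(0,\kappa_0)$. The logistic and Cauchy laws have characteristic functions $\pi\xi/\sinh(\pi\xi)$ and $e^{-|\xi|}$. Since $d/n\ge e^{-2L}$, both satisfy
\[
c\Big\{n^{-1/2}+e^{-C\sqrt{n\log n/d}}\Big\}\le\cR(n,d)\le C\Big\{n^{-1/2}+e^{-c\sqrt{n\log n/d}}\Big\}.
\]
So the logistic outcome model admits the $\sqrt n$ rate if $d\le cn/\log n$, and does not if $d\ge Cn/\log n$. When $d/n\to\kappa\in(0,\kappa_0)$, the ATE can be estimated consistently, but no estimator attains a polynomial rate uniformly.

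\section{Discussion}
The guarantee of \cite{Y} extends beyond the linear model, at a rate set by the smoothness of the link. Several questions remain open.

We do not determine the largest admissible $\kappa_0$. For the identity link, least squares covers a wider range of $d/n$ and remains the natural choice. Our upper and lower bounds have different constants in the bandwidth. They also differ by a factor $d/n$, which matters for links of finite smoothness when $d=o(n)$. Links with unbounded $\mu'$, such as the log link, are not covered.

The lower bounds use the freedom of both the covariate distribution and the propensity score. They do not apply if the covariates are known to be Gaussian, or if the propensity score follows a known parametric model. Finally, \eqref{eq:est} is designed to establish rates. Its constants are conservative, and we make no claim about its performance at moderate sample sizes.

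\section{Proofs}\label{sec:proofs}
We use three standard facts.
\begin{enumerate}
\item[(F1)] \emph{Bernstein's inequality} \cite{Ti}. If $f$ has bandwidth $\omega$, then $|f^{(r)}(x+iy)|\le\omega^re^{\omega|y|}\|f\|_\infty$.
\item[(F2)] Take at most $n$ independent random vectors or square matrices $S_i$ of dimension $d$. Suppose that their linear, respectively bilinear, forms at unit vectors have bounded sub-exponential norm. Then
\[
\Big\|n^{-1}\sum_i(S_i-\E S_i)\Big\|\le C\big\{\sqrt{(d+t)/n}+(d+t)/n\big\}
\]
with probability at least $1-2e^{-t}$. In particular, the $L^q$ norm is at most $C\eps$ for $q\le d$. This is the sub-exponential tail bound combined with a net \cite{Ve}.
\item[(F3)] \emph{Marcinkiewicz--Zygmund inequality.} For i.i.d.\ scalars and $q\ge2$, $\|m^{-1}\sum_{i\le m}(S_i-\E S_i)\|_q\le C\sqrt{q/m}\,\|S_1\|_q$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:upper}
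It suffices to treat $\hat\theta_1$. We state five lemmas, which cover both Case A and Case B, and prove them in the following subsections. We take $\kappa_0$, and hence $\eps$, sufficiently small. The constants in the lemmas do not depend on $c_1$.

\begin{lemma}\label{lem:pilot}
With probability at least $1-C/n$, the first two folds satisfy
\[
\|\tilde\beta-\beta_1\|\le C\eps,\qquad cI\preceq\tilde H\preceq CI,\qquad \|I-\E[W\mu'(\tilde t)ZZ^\top]\|\le C\eps,
\]
where the expectation is over a new observation.
\end{lemma}

Let $\mathcal G_n$ be the event that these bounds hold for both arms. From now on, condition on folds in $\mathcal G_n$. Then $Z$ and $\tilde t$ are sub-Gaussian, and $\|\delta\|\le C\eps$.

In Case A, put $\eta_j=e^{-\psi(\omega_j/2)}$ and $\rho_j=\eta_j^{-b/s}$ for $j\ge1$. Regularity gives $\eta_j\le C\omega_j^{-s}$. Since $s=1+2b$,
\begin{equation}\label{eq:rho}
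\rho_j\eta_j\le C\omega_j^{-1-b},\qquad \sum_{j\ge1}\rho_j^{-1}\le C\eps^b\le\tfrac12 .
\end{equation}
Define $\lambda_{0,0}=\eps$ and
\begin{align*}
\text{Case A:}&\quad \lambda_{0,r}=\eps^{s-r}/\sqrt{r!}\ \ (r\ge1),\qquad \lambda_{j,r}=\eta_j\omega_j^r/\sqrt{r!}\ \ (j\ge1,\ r\ge0);\\
\text{Case B:}&\quad \lambda_{0,1}=\eps,\qquad \lambda_{0,r}=1\ \ (r\ge2).
\end{align*}
A vertex of scale $j$ with $r$ children has weight $\lambda_v=\lambda_{j,r}$, except that a root with $j=0$ and $r\le1$ has weight $1$. Let $\lambda(T)=\prod_v\lambda_v$, and let $T_0$ be the single vertex of scale $0$.

A non-root vertex with $j=0$ and $r\le1$ is \emph{light}. All other vertices are \emph{heavy}. For a vertex of degree $D$, write $G_v=\alpha_vZ^{\otimes D}$, apart from the identity term at a light vertex of degree two. Put $\bar G_v=\E G_v$.

\begin{lemma}\label{lem:vertex}
If $D\ge1$, then for at most $D$ unit vectors $e_l\in\mathbb C^d$ and all $q\ge1$,
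\[
\Big\|\alpha_v\prod_le_l^\top Z\Big\|_q\le
\begin{cases}(Cq)^D\lambda_v,&v\text{ heavy},\\ (Cq)^D,&v\text{ light}.\end{cases}
\]
For both kinds of vertex, $|\bar G_v[e_1,\dots,e_D]|\le C^D\lambda_v$. At a light vertex, $G_v$ satisfies the hypothesis of \textup{(F2)}. If $D=0$, then $\|\alpha_v\|_4\le C\lambda_v$.
\end{lemma}

Fix a vertex $v$ and a block $\ell_0$. Place $G_v(o)$ at $v$, assign distinct blocks other than $\ell_0$ to the remaining vertices, and contract. Let $\chi_{T,v,\ell_0}(o)$ be the average over all such assignments. In $U_T$, a fraction $1/M$ of the assignments send $v$ to $\ell_0$, so
\begin{equation}\label{eq:affine}
U_T=\frac1N\sum_{i\in I_{\ell_0}}\sum_v\chi_{T,v,\ell_0}(O_i)+(\text{a term not involving block }\ell_0).
\end{equation}
The next lemma is the main variance estimate. Its constant grows only exponentially in $|T|$, and this is what allows $d\asymp n$.

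\begin{lemma}\label{lem:var}
There is a constant $C_*\ge1$ such that, for $|T|\le J$ and an independent observation $O$,
\[
\|\chi_{T,v,\ell_0}(O)\|_4\le C_*^{|T|}\lambda(T)/\eps,\qquad
\var(U_T)^{1/2}\le C_*^{|T|}\lambda(T)/(\eps\sqrt n).
\]
For $T=T_0$, both bounds hold without the factor $1/\eps$.
\end{lemma}

Let $h_T$ be the contraction of the mean tensors $\bar G_v$, so that $\E U_T=h_T$. A \emph{branch} is a tree whose top vertex is treated as a non-root vertex. Its contraction is a vector. By Lemma~\ref{lem:vertex}, we can enlarge $C_*$ so that the mean contraction of every tree or branch has norm at most $C_*^{|T|}\lambda(T)$. Put
\[
A=e^{40}C_*,\qquad w_0=1,\qquad w_j=\rho_j\exp(-4A^24^j)\quad(j\ge1).
\]

\begin{lemma}\label{lem:sum}
The sum of $A^{|T|}\lambda(T)\prod_vw_{j(v)}$ over all branches is at most $2A\eps$. Its sum over all trees $T\ne T_0$ is at most $C\eps$. In Case B, its sum over trees with $|T|\ge3$ is at most $C\eps^2$.
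\end{lemma}

\begin{lemma}\label{lem:bias}
In Case A, $|\sum_{T\in\cT}h_T-\theta_1|\le C\eta_p$. In Case B, $\sum_Th_T=\theta_1$.
\end{lemma}

Let $\Xi=\prod_{j=1}^p\max(1,w_j^{-1})^{Q_j}$. By Lemma~\ref{lem:sum},
\[
\sum_{T\in\cT\setminus\{T_0\}}A^{|T|}\lambda(T)\le C\eps\,\Xi .
\]
Lemma~\ref{lem:var} and the triangle inequality give $\var(\hat\theta_1)^{1/2}\le C\Xi/\sqrt n$. Since $e^{-40(J+1)}\le1/n$, the trees of $\cT$ with more than $J$ vertices have $\sum|h_T|\le C\Xi/n$. In Case A, Lemma~\ref{lem:bias} therefore yields
\[
\|\hat\theta_1-\theta_1\|_2\le C(\Xi n^{-1/2}+\eta_p).
\]

By \eqref{eq:quota}, $\Xi\le\exp(C4^p)$. Choose $c_1$ so small that $\Xi\le n^{1/4}$ and $(s/b)4A^24^p\le(\log n)/4$. If $w_p<1$, then $\eta_p\ge n^{-1/4}\ge\Xi n^{-1/2}$. If $w_p\ge1$, then $w_j\ge1$ for all $j\le p$, because $4^{-j}\log\rho_j$ is nonincreasing. In that case $\Xi=1$. Either way the error is at most $C(n^{-1/2}+\eta_p)$, and $\eta_p\le e^{-\psi(cL)}$.

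Finally, $|\theta|\le2K^3$, so truncation does not increase the error. After truncation, the complement of $\mathcal G_n$ adds at most $C/n$ to the mean squared error. \qed

\subsection{Proof of Lemma~\ref{lem:pilot}}
By the Paley--Zygmund inequality, there is $c_0>0$ with $P(W=1,|e^\top X|\ge c_0)\ge c_0$ for all unit $e$. For a large constant $t_0$ and all $\|\beta\|\le K$, the event
\[
\{W=1,\ |e^\top X|\ge c_0,\ |\beta^\top X|\le t_0,\ |\beta_1^\top X|\le t_0\}
\]
then has probability at least $c_0/2$. These events form a class of VC dimension $O(d)$. So, with probability $1-Ce^{-d}$, all their frequencies in the first fold are at least $c_0/2-C\eps\ge c_0/4$.

The derivative $\mu'$ is positive, and bounded below on $[-t_0,t_0]$. Let $\Delta=\tilde\beta-\beta_1$, and let $\mathbb P_1$ denote the first-fold average. Taking $\beta=\tilde\beta$ and $e$ parallel to $\Delta$, and then using first-order optimality, gives
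\[
c\|\Delta\|^2\le\mathbb P_1\big[W\{\mu(\tilde\beta^\top X)-\mu(\beta_1^\top X)\}\Delta^\top X\big]
\le\Delta^\top\mathbb P_1\big[W\{Y-\mu(\beta_1^\top X)\}X\big].
\]
By (F2) with $t=d$, the right side is at most $C\eps\|\Delta\|$.

The same events show that $cI\preceq\E[W\mu'(\tilde t)XX^\top]\preceq CI$. By (F2) on the second fold, $\tilde H$ is within $C\eps$ of this matrix. The total failure probability is at most $Ce^{-d}\le C/n$. \qed

\subsection{Proof of Lemma~\ref{lem:vertex}}
H\"older's inequality gives $\|\prod_le_l^\top Z\|_q\le(C\sqrt{qD})^D$. Also $D\in\{r,r+1\}$, so $D^{D/2}\le C^D\sqrt{r!}$. It remains to bound the coefficients $\alpha_v$.

In Case A, (F1) gives $\|\mu_j^{(r)}\|_\infty\le C\eta_j\omega_j^r$ for $j\ge1$. Applying (F1) to the series $\mu-g_\omega=\sum_{l\ge0}(g_{2^{l+1}\omega}-g_{2^l\omega})$ gives $\|\mu'-g_\omega'\|_\infty\le C\omega^{1-s}$. Thus $g_\omega'$ is bounded, and $\|g_\omega''\|_\infty\le C$ when $\omega$ is of constant order. Summing dyadic differences from such an $\omega$ up to $1/\eps$ gives $\|\mu_0''\|_\infty\le C\eps^{s-2}$. One more use of (F1) gives $\|\mu_0^{(r)}\|_\infty\le C\eps^{s-r}$ for $r\ge2$.

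In Case B, $|\mu'(z)|\le Ce^{a|z|^2}$ for some $a$. The function $\mu'(z)e^{iaz^2}$ has order at most two and is bounded on both edges of the sector $0\le\arg z\le\pi/4$. By the Phragm\'en--Lindel\"of principle, it is bounded in the sector. Treat the three reflected sectors in the same way, and use $|x+iy|^2\le2y^2$ elsewhere. This gives
\[
|\mu'(x+iy)|\le Ce^{2a|y|(|x|+|y|)}.
\]
On the circle of radius $r/(|t|+\sqrt r)$ about a real $t$, the exponent is at most $6ar$. Cauchy's estimate gives $|\mu^{(r)}(t)|/r!\le C^r\{(|t|+\sqrt r)/r\}^{r-1}$. Hence $\|\mu^{(r)}(\tilde t)/r!\|_{2q}\le C^r(q/r)^{r/2}$.

In both cases $\mu_0'$ is bounded, and $\mu_0(\tilde t)$ and $Y-\mu_0(\tilde t)$ are sub-Gaussian. The moment bounds and the hypothesis of (F2) follow by H\"older's inequality. At a heavy vertex, the moment bound implies the bound on $\bar G_v$. At light vertices, Lemma~\ref{lem:pilot} gives
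\[
\|\bar G_{0,0}\|\le C(\eps+\|\mu-\mu_0\|_\infty)\le C\lambda_{0,0},\qquad
\|\bar G_{0,1}\|\le C(\eps+\|\mu'-\mu_0'\|_\infty)\le C\lambda_{0,1}. \qed
\]

\subsection{Proof of Lemma~\ref{lem:var}}
Let $k=|T|$. The case $k=1$ is immediate from Lemma~\ref{lem:vertex}, so assume $k\ge2$. By \eqref{eq:affine} and the Efron--Stein inequality over blocks,
\[
\var(U_T)\le N^{-1}\E\Big\{\sum_v\chi_{T,v,\ell_0}(O)\Big\}^2 .
\]
It therefore suffices to prove the first bound.

\emph{Step 1: relaxing the requirement of distinct blocks.} Let $\zeta_1,\dots,\zeta_M$ be independent copies of $2e^{i\vartheta}$, where $\vartheta$ has density $(1+\cos\vartheta)/(2\pi)$ on $[-\pi,\pi]$. Then $\E\zeta_\ell=1$ and $\E\zeta_\ell^r=0$ for $r\ge2$.

Hang $T$ from $v$. Each vertex keeps its tensor, its weight and its status as light or heavy, but ``child'' now refers to the new orientation. Let $G_{u,\ell}$ be the average of $G_u$ over block $\ell$. For $u\ne v$ and $B\subseteq\{1,\dots,M\}$, define vectors recursively by
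\[
V_u(B)=\frac1M\sum_{\ell\in B}\zeta_\ell\,G_{u,\ell}\big[V_{u'}(B_\ell):u'\text{ a child of }u\big],\qquad
B_\ell=\begin{cases}B,&u\text{ light},\\ B\setminus\{\ell\},&u\text{ heavy}.\end{cases}
\]
The vector $V_u(B)$ involves only the blocks in $B$.

Expanding the recursion gives a sum over assignments in which no vertex shares a block with a heavy ancestor. Every injective assignment occurs exactly once, and averaging over $\zeta$ removes all the others. With $B_0=\{1,\dots,M\}\setminus\{\ell_0\}$, we get
\begin{equation}\label{eq:zeta}
\chi_{T,v,\ell_0}(o)=\frac{M^{k-1}}{(M-1)\cdots(M-k+1)}\,\E_\zeta\,G_v(o)\big[V_u(B_0):u\text{ a child of }v\big].
\end{equation}
The prefactor is at most $2^k$, because $k\le M/2$.

\emph{Step 2: bounding the vectors.} Fix $\zeta$. Let $T_u$ consist of $u$ and its descendants, and put $k_u=|T_u|$ and $q_u=4k/k_u$. We show by induction that, for every $B$,
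\begin{equation}\label{eq:claim}
\|V_u(B)\|_{q_u}\le\prod_{x\in T_u}C^{\deg x}\lambda_x .
\end{equation}

Suppose that $u$ is light, and let $\Gamma=M^{-1}\sum_{\ell\in B}\zeta_\ell G_{u,\ell}$. Lemma~\ref{lem:vertex} and (F2) give $\|\Gamma\|_{4k}\le C(\lambda_u+\eps)\le C\lambda_u$. If $u$ has no child, then $V_u(B)=\Gamma$. Otherwise $V_u(B)=\Gamma V_{u'}(B)$, and H\"older's inequality applies with $1/q_u=1/(4k)+1/q_{u'}$.

Suppose that $u$ is heavy, with degree $D\le k_u$. For $i\in I_\ell$, put $y_i=\alpha_u(O_i)\prod_{u'}Z_i^\top V_{u'}(B_\ell)$. Define
\[
S_\ell=\frac1m\sum_{i\in I_\ell}|y_i|^2,\qquad
\Pi_\ell=\prod_{u'}\|V_{u'}(B_\ell)\|,\qquad
\hat\Sigma=\frac1N\sum_{\ell=1}^M\sum_{i\in I_\ell}Z_iZ_i^\top .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\|V_u(B)\|\le2\|\hat\Sigma\|^{1/2}\Big(\frac1M\sum_{\ell\in B}S_\ell\Big)^{1/2}.
\end{equation}
Let $q=8k/(2k_u-1)$. Then $1/q_u=1/(8k)+1/q$, and $\sum_{u'}1/q_{u'}\le1/q$, and $Dq\le8k$.

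Given the blocks other than $\ell$, the variables $y_i$ with $i\in I_\ell$ are i.i.d. By Lemma~\ref{lem:vertex} and (F3), the conditional $L^q$ norm of $S_\ell$ is at most
\[
C^D\lambda_u^2\Pi_\ell^2\big(1+q^{2D+1/2}/\sqrt m\big).
\]
Since $\log q\le q/e$, we have $q^{2D+1/2}\le e^{3Dq/e}\le e^{9k}\le n^{1/4}\le\sqrt m$. Hence, unconditionally,
\[
\|S_\ell\|_{q/2}\le C^D\lambda_u^2\|\Pi_\ell\|_q^2\le C^D\lambda_u^2\prod_{u'}\|V_{u'}(B_\ell)\|_{q_{u'}}^2 .
\]
By (F2), $\|\hat\Sigma\|^{1/2}$ is bounded in $L^{8k}$. Applying the H\"older and Minkowski inequalities to \eqref{eq:cs} proves \eqref{eq:claim}.

\emph{Step 3: the vertex $v$.} The observation $O$ is independent of the vectors in \eqref{eq:zeta}, and $\lambda_v\ge\eps$ if $v$ is light. By Lemma~\ref{lem:vertex}, for fixed $\zeta$ the contraction in \eqref{eq:zeta} has $L^4$ norm at most
\[
C^{\deg v}\,\frac{\lambda_v}{\eps}\,\Big\|\prod_u\|V_u(B_0)\|\Big\|_4 .
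\]
The children of $v$ satisfy $\sum_u1/q_u\le1/4$, and the degrees in $T$ sum to $2(k-1)$. Apply H\"older's inequality and \eqref{eq:claim}, and then average over $\zeta$. \qed

\subsection{Proof of Lemma~\ref{lem:sum}}
Let $x=2A\eps$. The Cauchy--Schwarz inequality gives $\sum_rt^r/\sqrt{r!}\le\sqrt2e^{t^2}$. So in Case A, $w_j\sum_r\lambda_{j,r}x^r\le\sqrt2\rho_j\eta_j$ for $j\ge1$. By \eqref{eq:rho} and the definition of $\lambda_{0,r}$, in both cases
\[
\sum_{(j,r)\ne(0,0)}w_j\lambda_{j,r}x^r\le C\eps^{1+b}\le\eps .
\]
Suppose that the branches of height less than $h$ have total at most $x$. Decomposing at the top vertex shows that those of height at most $h$ have total at most $A(\eps+\eps)=x$. Induction proves the first claim. Decomposing at the root bounds the sum over trees $T\ne T_0$ by $A(x+\eps)$.

In Case B, consider a tree with at least three vertices. Either its root has at least two children, or the root's only child is not a leaf. The first kind contributes at most $A\sum_{r\ge2}x^r\le C\eps^2$. The second contributes at most $C\eps^2$ by the last display. \qed

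\subsection{Proof of Lemma~\ref{lem:bias}}
In Case A the series over all trees need not converge absolutely, so we cannot bound the omitted trees one at a time. Instead we remove the quotas one scale at a time.

For $z\in\mathbb C^p$, put $z_0=1$ and $\mu_z=\sum_{j=0}^pz_j\mu_j$. Define
\[
\Phi_z(x)=x+\E[WZ\{Y-\mu_z(\tilde t+x^\top Z)\}]=\sum_{j,r}z_j\bar G_{j,r}[x^{\otimes r}].
\]
Lemma~\ref{lem:vertex} justifies this expansion for complex $x$ of norm $O(\eps)$.

Let $\mathbb B(y)$ be the closed complex ball of radius $y$ about the real vector $\delta$, and let $y_0=\|\delta\|+2A\eps$. For $y\le y_0$ and $x\in\mathbb B(y)$,
\begin{align}
\|\nabla\Phi_z(x)\|&\le C\eps^b+C\sum_{l=1}^p|z_l|\eta_l\omega_l\,e^{C_1\omega_l^2y^2},\label{eq:lip}\\
\|\Phi_z(\delta)-\delta\|&\le C\|\mu-\mu_z\|_\infty .\label{eq:move}
\end{align}
In \eqref{eq:lip}, scale $0$ contributes at most $\sum_{r\ge1}rC^{r+1}\lambda_{0,r}\|x\|^{r-1}\le C\eps^b$. The other scales are bounded using (F1), the inequality $\|\operatorname{Im}x\|\le y$, and sub-Gaussianity. The bound \eqref{eq:move} follows from \eqref{eq:fixed}.

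For $z$ near $0$, sum the mean contractions of all branches, each multiplied by $\prod_vz_{j(v)}$. By Lemma~\ref{lem:sum}, this series converges absolutely to some $x(z)\in\mathbb B(y_0)$. Decomposing at the top vertex gives
\begin{equation}\label{eq:gen}
x(z)=\Phi_z(x(z)),\qquad \sum_Th_T\prod_vz_{j(v)}=\E[\mu_z(\tilde t+x(z)^\top Z)].
\end{equation}
By \eqref{eq:lip}, for $z$ near $0$ there is no other fixed point in $\mathbb B(y_0)$. In Case B the vector $\delta$ is a fixed point, so the lemma follows.

Now consider Case A. For $1\le j\le p+1$, put $y_j=\omega_j^{-1-b/2}$, and restrict $z$ to the set
\begin{equation}\label{eq:poly}
z_l=1\ \ (l<j),\qquad |z_j|\le\rho_j,\qquad |z_l|\le\rho_le^{-C_1\omega_l^2y_j^2}\ \ (j<l\le p).
\end{equation}
For $j=p+1$, this is the single point $(1,\dots,1)$.

We have $\omega_ly_j\le1$ for $l\le j$. So \eqref{eq:rho} and \eqref{eq:lip} show that $\Phi_z$ has Lipschitz constant at most $C\eps^b\le1/2$ on $\mathbb B(y_j)$. By \eqref{eq:move},
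\[
\|\Phi_z(\delta)-\delta\|\le C\sum_{l\ge j}\rho_l\eta_l\le C\omega_j^{-1-b}\le y_j/2 .
\]
Thus $\Phi_z$ has a unique fixed point $x_j(z)$ in $\mathbb B(y_j)$. As a uniform limit of iterates, it is holomorphic in the free variables. The function
\[
\Theta_j(z_j,\dots,z_p)=\E[\mu_z(\tilde t+x_j(z)^\top Z)]
\]
is also holomorphic. It is bounded by $C$ on \eqref{eq:poly}, by the same estimates that gave \eqref{eq:lip}.

Uniqueness of the fixed points has two consequences near the origin. First, $\Theta_1$ equals the series in \eqref{eq:gen}. Second, $\Theta_j(1,\cdot)=\Theta_{j+1}(\cdot)$.

Let $t_j$ be the sum of those Taylor coefficients of $\Theta_j$ whose degree in each $z_l$ is at most $Q_l$. Then $t_1=\sum_{T\in\cT}h_T$. At the other end, $x_{p+1}$ is real, and $\|x_{p+1}-\delta\|\le C\|\mu-g_{\omega_p}\|_\infty\le C\eta_p$ by \eqref{eq:move}. Hence $|t_{p+1}-\theta_1|\le C\eta_p$.

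The difference $t_{j+1}-t_j$ is the sum of the coefficients of $\Theta_j$ with degree greater than $Q_j$ in $z_j$, and at most $Q_l$ in $z_l$ for $l>j$. Cauchy's estimate on \eqref{eq:poly}, followed by \eqref{eq:rho} and \eqref{eq:quota}, gives
\begin{align*}
|t_{j+1}-t_j|&\le C\rho_j^{-Q_j-1}\exp\Big(C_1y_j^2\sum_{l=1}^pQ_l\omega_l^2\Big)\prod_{l=j}^p(1-\rho_l^{-1})^{-1}\\
&\le C\rho_j^{-Q_j-1}\exp\big(C\eps^b2^{-bj}4^{p-j}\big).
\end{align*}
By the choice of $Q_j$ and the regularity of $\psi$,
\[
Q_j\log\rho_j\ge\big(2^{\gamma(p-j)}+2^{-bj}4^{p-j}\big)\psi(\omega_j/2)\ge\psi(\omega_p/2)+2^{-bj}4^{p-j}.
\]
For small $\eps$, we conclude that $|t_{j+1}-t_j|\le C\rho_j^{-1}\eta_p$. Summing over $j$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}\label{sec:lower}
In all constructions, $P(W=1)=1/2$ and $\beta_0=0$. Given $(X,W)$, the outcome is either Gaussian with unit variance or Bernoulli, with the mean specified by \eqref{eq:model}.

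First let $X$ consist of an intercept and $d-1$ standard normals, independent of $W$. The choices $\beta_1=0$ and $\beta_1=(n^{-1/2},0,\dots,0)$ give samples with bounded Kullback--Leibler divergence, and ATEs that differ by at least $cn^{-1/2}$. Hence $\cR\ge cn^{-1/2}$.

Let $\phi$ be the standard normal density, and put $F(x)=\phi(x)\mu(\tau x)$. By rescaling and the bound just proved, it remains to show that
\begin{equation}\label{eq:goal}
\cR(n,d)\ge c\eps^2\cA_{5\sqrt{\log n}}(F)-C/n .
\end{equation}

\emph{Step 1: a high-frequency perturbation.} Fix a Schwartz function $k$ whose Fourier transform is even, takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. Write $k_a(x)=ak(ax)$, and let $\omega=\sqrt{6\log n}$.

The function $k_\omega*F$ has bandwidth $2\omega\le5\sqrt{\log n}$. Since $F$ is Lipschitz, $\|k_n*F-F\|_\infty\le C/n$. So some translate $g$ of $k_n-k_\omega$ satisfies $|\int gF|\ge\cA_{5\sqrt{\log n}}(F)-C/n$. Moreover, $\int|g|\le C$ and $\|g\|_\infty\le Cn$, and the Fourier transform of $g$ is bounded by $1$ and vanishes on $[-\omega,\omega]$.

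Parseval's identity gives $|\int g\phi|\le Cn^{-3}$. Put $h=g-\int g\phi$. Then $\int h\phi=0$, $\int|h(x)|e^{-x^2/4}dx\le C$, and
\begin{equation}\label{eq:sep}
\Big|\int hF\Big|\ge\cA_{5\sqrt{\log n}}(F)-C/n .
\end{equation}
Let $\Lambda(\varrho)=\E[h(S)h(S')]$ for standard bivariate normal $(S,S')$ with correlation $\varrho$. Always $|\Lambda|\le Cn^2$. For $|\varrho|\le1/2$, Fourier inversion gives
\begin{equation}\label{eq:corr}
|\Lambda(\varrho)|\le\iint_{|a|,|a'|\ge\omega}e^{-(a^2+a'^2)/4}\,da\,da'+Cn^{-6}\le Cn^{-3}.
\end{equation}

\emph{Step 2: two families of laws.} Let $\nu=c\eps^2$ with $c$ small, and set
\[
q_0=1-\nu\int|h|\phi+\nu|h|,\qquad q_\pm=q_0\pm\nu h/2 .
\]
For a unit vector $u$, define $P_u^\pm$ as follows. Take $\beta_1=\tau u$. With respect to $\mathsf N(0,I)$, let $X$ have density $q_0(u^\top x)$ given $W=1$, and density $q_\pm(u^\top x)$ given $W=0$.

All three densities are at least $1/2$, and under each of them $\E e^{(u^\top X)^2/4}\le\sqrt2+C\nu\le2$. It follows that $\|e^\top X\|_q\le3\sqrt q$ for unit $e$, and that $P_u^\pm\in\mathcal P_d$. Since $\nu|h|\le q_0$, the propensity score $q_0/(q_0+q_\pm)$ lies in $[2/5,2/3]$.

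The two ATEs do not depend on $u$, and they differ by $(\nu/2)\int hF$. Draw $u$ uniformly from the sphere. By \eqref{eq:sep} and Le Cam's two-point argument, \eqref{eq:goal} follows if the two mixtures of $(P_u^\pm)^{\otimes n}$ have total variation distance $o(1)$.

\emph{Step 3: switching one observation at a time.} Pass from $P_u^+$ to $P_u^-$ in $n$ steps. At one step, let $\cD$ denote the other $n-1$ observations, and let $\Pi(\cdot\mid\cD)$ be the posterior of $u$. The two laws of the switched observation differ only in the covariate density of a control. The total variation distance at this step is therefore at most
\[
\E\int\Big|\int h(u^\top x)\,\Pi(du\mid\cD)\Big|\,\mathsf N(0,I)(dx)\le\{\E\Lambda(u^\top u')\}^{1/2}.
\]
Here $u$ and $u'$ are independent posterior draws. Equivalently, $u$ is the true direction and $u'$ is drawn from $\Pi(\cdot\mid\cD)$. We show below that
\begin{equation}\label{eq:overlap}
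P(|u^\top u'|>1/2)\le Ce^{-cd}.
\end{equation}
With \eqref{eq:corr} and $d\ge\log^2n$, each step then costs at most $Cn^{-3/2}$. The total is $O(n^{-1/2})$, as required.

\emph{Step 4: proof of \eqref{eq:overlap}.} Consider a reference law in which all outcomes are generated with mean $\mu(0)$, independently of everything else. The law of $u$, the treatments and the covariates is unchanged, and $u'$ is drawn from the same kernel $\Pi$. Since $|\mu(\tau u^\top X)-\mu(0)|\le K\tau|u^\top X|$, the likelihood ratio of the true law to the reference law has second moment at most $(1+C\tau^2)^n$. This holds for both kinds of outcome. By the Cauchy--Schwarz inequality and $\tau\le c\eps$ with $c$ small, it suffices to prove \eqref{eq:overlap} under the reference law.

Each covariate distribution is a mixture. With probability $1-\nu\int|h|\phi$, the vector $X_i$ is standard normal. Otherwise call $i$ \emph{marked}. On that event, $S_i=u^\top X_i$ has sub-probability density at most $\frac32\nu|h|\phi$. Hence
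\[
\E\exp\Big\{\sum_{i\text{ marked}}(1+S_i^2/4)\Big\}\le e^{C\nu n}.
\]
If the constant in $\nu$ is small, then with probability $1-e^{-cd}$ at most $d/256$ observations are marked and $\sum_{\text{marked}}S_i^2\le d/64$.

The components of the marked $X_i$ orthogonal to $u$ form an independent standard Gaussian matrix with $d-1$ rows. Its least singular value is then at least $\sqrt d/2$ with probability $1-e^{-cd}$. Let $u_\parallel$ be the projection of $u$ on the span of the marked $X_i$. On these events,
\[
\|u_\parallel\|=\sup_{a\ne0}\frac{|\sum_ia_iS_i|}{\|\sum_ia_iX_i\|}\le\frac{\sqrt d/8}{\sqrt d/2}=\frac14 .
\]
Given $\cD$ and the marks, the reference likelihood depends on $u$ only through $u_\parallel$. So the direction of $u-u_\parallel$ is uniform in the orthogonal complement of the span, and is conditionally independent of $u'$. When this complement has dimension at least $d/2$, concentration on the sphere gives $|(u-u_\parallel)^\top u'|\le1/4$ with probability $1-2e^{-cd}$. This proves \eqref{eq:overlap}. \qed

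\subsection{Proof of Theorem~\ref{thm:rootn}}\label{sec:rootn}
\emph{Equivalence.} Under (i) we are in Case B, where $\Xi=1$. Section~\ref{sec:upper} then gives conditional bias at most $C/n$ and conditional variance at most $C/n$. Truncation gives (ii), which implies (iii).

Assume (iii), and fix a small $\tau>0$. Theorem~\ref{thm:main}(b) and the monotonicity of $\cA_\omega$ in $\omega$ give $\cA_\omega(\mu^\tau)\le Ce^{-c\omega^2}$ for all $\omega\ge1$. Choose $f_l$ of bandwidth $l$ with $\|\mu^\tau-f_l\|_\infty\le Ce^{-cl^2}$. By (F1),
\[
|f_1(z)|+\sum_{l\ge1}|f_{l+1}(z)-f_l(z)|\le C\sum_{l\ge0}e^{-cl^2+(l+1)|z|}\le Ce^{C|z|^2}.
\]
So $\mu^\tau$ has Gaussian growth. Multiplying by $e^{z^2/(2\tau^2)}$ gives (i).

\emph{Variance.} By \eqref{eq:affine}, the H\'ajek projection of $U_T-h_T$ is the centered sample mean of $\sum_v\bar\chi_{T,v}$. Here $\bar\chi_{T,v}(O)$ is the contraction with $G_v(O)$ at $v$ and mean tensors elsewhere. By Lemmas~\ref{lem:vertex} and~\ref{lem:sum}, with $C_*$ large enough, the sum over all pairs $(T,v)$ converges absolutely in $L^2$. The trees with $|T|>J$ contribute $O(1/n)$.

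Group the terms by the distance from the root to $v$, and recall that the mean contractions of all branches sum to $\delta$. This gives
\[
\sum_{T,v}\bar\chi_{T,v}(O)=\mu(\beta_1^\top X)+\E[\mu'(\beta_1^\top X)Z]^\top\sum_{l\ge0}\{\nabla\Phi(\delta)\}^l\big[\delta+WZ\{Y-\mu(\beta_1^\top X)\}\big].
\]
Since $I-\nabla\Phi(\delta)=\tilde H^{-1/2}H_1\tilde H^{-1/2}$, the right side is $\varphi_1(O)$ plus a constant.

The remainder after projection is orthogonal to all sums of functions of single observations. It vanishes for $T_0$. For the two-vertex tree, it is a degenerate statistic with variance at most $Cd/N^2$. The larger trees contribute at most $C\eps/\sqrt n$ in $L^2$, by Lemmas~\ref{lem:var} and~\ref{lem:sum}. Combining the two arms gives the bounds on $\sigma_n^2$.

\emph{Normality.} Take any sequence of laws and of folds in $\mathcal G_n$. The centered trees with more than $k_0$ vertices contribute at most $Ce^{-40k_0}$ to $\sqrt N\hat\theta$ in $L^2$. So it suffices to treat the trees with at most $k_0$ vertices, from both arms, for fixed $k_0$.

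Reveal the blocks in order. By \eqref{eq:affine}, the martingale differences are
\[
N^{-1/2}\sum_{i\in I_\ell}\{f_\ell(O_i)-Pf_\ell\},
\]
where $f_\ell$ is the conditional expectation of $\sum_{T,v}\pm\chi_{T,v,\ell}$ given the earlier blocks. By Lemma~\ref{lem:var}, their fourth moments sum to $O(1/M)\to0$. By the martingale central limit theorem along subsequences, it remains to show that $M^{-1}\sum_\ell\var_P(f_\ell)$ concentrates at its mean.

Each $f_\ell$ is a linear combination, with bounded total weight, of contractions $f(o)$ of the following kind. The tensor $G_v(o)$ sits at $v$, and every other vertex carries either its mean tensor or a block average, with distinct blocks. It suffices to show that $\cov_P(f,f')$ has variance $o(1)$, uniformly over such pairs.

Write $S\prec t$ if $\|S\|_q=O(n^at)$ for all fixed $q$ and $a>0$. Hang the tree from $v$. By induction, contracting a vertex other than $v$ with all, or all but one, of the subtrees below it gives a vector or matrix that is $\prec1$. For a mean tensor this is Lemma~\ref{lem:vertex}. For a block average, the result is $m^{-1}\sum_iy_iZ_i$ or $m^{-1}\sum_iy_iZ_iZ_i^\top$, apart from the identity term. Here $\max_i|y_i|\prec1$, by Lemma~\ref{lem:vertex} and the independence of the blocks. Also $\|m^{-1}\sum_iZ_iZ_i^\top\|\le M\|\hat\Sigma\|\prec1$.

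Now replace one observation $O_i$, in the block at a vertex $u$, by an independent copy $O_i^*$. This changes $f$ by
\[
\partial_if(o)=m^{-1}\{x_u(O_i^*)-x_u(O_i)\}^\top\Gamma\,x_v(o).
\]
Here $\Gamma\prec1$ is the product of the matrices along the interior of the path from $u$ to $v$. The vectors $x_u(\cdot)$ and $x_v(\cdot)$ are the end tensors, contracted with the subtrees off that path. The preceding bounds give
\[
\sum_ix_u(O_i)x_u(O_i)^\top\prec n,\qquad
\sup_{\|e\|=1}\|e^\top x_v\|_{L^2(P)}\prec1,\qquad \|f'\|_{L^2(P)}\prec1,
\]
and the first bound also holds for the copies. In particular, $\|\partial_if\|_{L^2(P)}\prec n^{-1/2}$.

The vector $\Gamma\cov_P(x_v,f')\prec1$ is the same for all $i$ in the block. Hence $\sum_i\cov_P(\partial_if,f')^2\prec n/m^2\prec1/n$. The same holds with $f$ and $f'$ exchanged, and $\sum_i\cov_P(\partial_if,\partial_if')^2\prec1/n$. At most $2k_0$ blocks are involved. The Efron--Stein inequality now gives $\var\{\cov_P(f,f')\}=O(n^{-1/2})$. \qed

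\subsection{Proofs of Corollaries~\ref{cor:holder} and~\ref{cor:cf}}\label{sec:cor}
For noninteger $a$, Jackson's theorem states that a $C^a$ function on $\R$ has $\cA_\omega=O(\omega^{-a})$. Bernstein's theorem gives the converse for bounded functions \cite{Ti}. The first claim of Corollary~\ref{cor:holder} is therefore Theorem~\ref{thm:main}(a) with $\psi(\omega)=a\log\omega$. For the second, Theorem~\ref{thm:main}(b) with a small fixed $\tau$ gives $\cA_\omega(\mu^\tau)=O(\omega^{-a})$. So $\mu^\tau$ is $C^a$, and $\mu$ is $C^a$ on bounded intervals.

For Corollary~\ref{cor:cf}, use the inversion formula
\[
\mu(t)=\frac12+\frac1\pi\int_0^\infty e^{-\psi(\xi)}\sin(\xi t)\,\frac{d\xi}\xi .
\]
Truncating the integral at $\omega$ and using regularity gives $\cA_\omega(\mu)\le Ce^{-\psi(\omega)}$. The upper bound follows from Theorem~\ref{thm:main}(a).

For the lower bound, take $\tau=c\eps$ and $\Omega=5\sqrt{\log n}$, with $k$ and $F$ as in Section~\ref{sec:lower}. The odd function $g(x)=k_\Omega(x)\sin(4\Omega x)$ has $\int|g|\le C$, and its spectrum lies in $2\Omega\le|\xi|\le6\Omega$. It thus annihilates bounded functions of bandwidth $\Omega$, and so $\cA_\Omega(F)\ge c\int gF$.

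The sine transform $\check g(\xi)=\int g(x)\sin(\xi x)dx$ is nonnegative for $\xi\ge0$, and equals $1/2$ on $[3\Omega,5\Omega]$. Therefore
\[
\int g(x)\phi(x)\sin(ax)\,dx=\frac1{\sqrt{2\pi}}\int_0^\infty\check g(\xi)\{\phi(\xi-a)-\phi(\xi+a)\}\,d\xi
\]
is nonnegative for $a\ge0$, and is at least $c$ for $a\in[3\Omega,5\Omega]$. Substituting the inversion formula gives
\[
\int gF\ge c\int_{3\Omega/\tau}^{5\Omega/\tau}e^{-\psi(\xi)}\frac{d\xi}\xi\ge ce^{-\psi(CL)} .
\]
Theorem~\ref{thm:main}(b) completes the proof. \qed

\end{document}
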